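\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\qh}{\widehat q}

\begin{document}
\title{\bf Exact Coverage of Whitened Conformal Intervals via Gaussian Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal intervals can lose their coverage guarantee when prediction errors are spatially dependent. Sen and Saha recently proved that calibrating on sequential kriging errors gives exact finite-sample coverage under any design, provided the residual law is elliptical with the working scatter matrix. Their proof identifies the scores with a Cholesky transform and then derives exchangeability from spherical symmetry. We give a two-step proof that needs neither part. The coverage event is scale invariant, so its probability may be computed for Gaussian residuals. For those residuals the scores are independent standard normal variables, and a count of ranks finishes the proof. The same argument covers estimated parameters and some nonelliptical laws. We also give short proofs of their efficiency and local coverage theorems from a single concavity lemma.
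\end{abstract}

\section{Introduction}
\label{sec:intro}

Split conformal prediction compares the error at a new point with errors on held-out data. For independent errors with a common continuous law, its validity is elementary, because the new error is equally likely to take each rank \citep{vovk2005}. Spatial errors are dependent, and at fixed locations they need not be exchangeable.

\citet{mao2024} obtain spatial conformal guarantees through random sampling or localization. \citet{sen2026} instead predict each residual from all those that precede it and calibrate on the standardized errors. Their main result, Theorem~1 of that paper, gives exact coverage for any design under a correctly specified elliptical law. Theirs is the only earlier proof known to us. It works with the given elliptical law, under which the scores are generally dependent. It therefore has to determine their joint distribution, which it does through a Cholesky lemma and a stochastic representation.

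Two classical ideas make this unnecessary. Scale-invariant tests behave under an elliptical law exactly as under the corresponding Gaussian law \citep{kariya1977,king1980}. Sequential kriging errors are uncorrelated \citep{kitanidis1991}, and hence independent in the Gaussian case; see also \citet{rosenblatt1952}. Neither idea is ours, and we prove what we need of each in a few lines. Our contributions are:
\begin{enumerate}
\item \emph{Validity.} We prove the exact coverage theorem at full strength by reducing it to the case of independent scores. The proof has no auxiliary lemma and no matrix factorization.
\item \emph{Scope.} The reduction also gives the version with estimated parameters. It extends to certain skewed laws, and to some laws under which the absolute scores are not exchangeable.
\item \emph{Efficiency and local coverage.} We derive Theorems~2 and~4 of \citet{sen2026} from one elementary lemma. For the latter we obtain a finite-sample bound under weaker assumptions.
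\end{enumerate}

Section~\ref{sec:problem} defines the interval, and Section~\ref{sec:method} states the main theorem and explains the reduction. Section~\ref{sec:theory} treats the two further guarantees, which are not needed for the main theorem. Section~\ref{sec:disc} discusses the limits of the approach. All proofs are in the Supplementary Material.

\section{Problem definition}
\label{sec:problem}

\subsection{Sequential prediction and standardization}

We recall the construction of \citet{sen2026} in lighter notation. The locations, covariates and fitted mean $\widehat f$ are fixed. The vector $r\in\R^N$, with $N=n+m+1$, lists $n$ fitting residuals, then $m\ge1$ calibration residuals, and finally the target residual $r_N=y_0-\widehat f(x_0)$. Let $\Sigma$ be a positive-definite working covariance matrix. For $1\le k\le N$ and $I=\{1,\ldots,k-1\}$, put
\begin{equation}
\label{eq:scores}
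\mu_k=\Sigma_{kI}\Sigma_{II}^{-1}r_I,\qquad
\nu_k=\Sigma_{kk}-\Sigma_{kI}\Sigma_{II}^{-1}\Sigma_{Ik}>0,\qquad
u_k=\frac{r_k-\mu_k}{\nu_k^{1/2}},
\end{equation}
with $\mu_1=0$ and $\nu_1=\Sigma_{11}$. The calibration and target scores are $e_i=u_{n+i}$, for $i=1,\ldots,m+1$.

\subsection{The whitened conformal interval}

Fix $\alpha\in(0,1)$ and set $j=\lceil(1-\alpha)(m+1)\rceil$. Let $\qh$ be the $j$th smallest of $|e_1|,\ldots,|e_m|,+\infty$. The interval is $\widehat C=\widehat f(x_0)+\mu_N\pm\qh\,\nu_N^{1/2}$. Thus
\begin{equation}
\label{eq:event}
y_0\in\widehat C
\quad\Longleftrightarrow\quad
|e_{m+1}|\le\qh
\quad\Longleftrightarrow\quad
\#\{i\le m:|e_i|<|e_{m+1}|\}<j.
\end{equation}

A centred, absolutely continuous elliptical law with scatter matrix $\Sigma$ is a law with density $g(x^\top\Sigma^{-1}x)$ for some measurable $g\ge0$. We impose no moment, smoothness or monotonicity condition on $g$.

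\section{Method}
\label{sec:method}

\subsection{Reduction to Gaussian residuals}

\begin{theorem}[Exact coverage; Theorem~1 of Sen and Saha]
\label{thm:main}
If $r$ has a centred, absolutely continuous elliptical law with scatter matrix $\Sigma$, then
\begin{equation}
\label{eq:main}
\Prob(y_0\in\widehat C)=\frac{\lceil(1-\alpha)(m+1)\rceil}{m+1}\ge1-\alpha.
\end{equation}
\end{theorem}

The event \eqref{eq:event} depends only on the direction of $r$, and the law of that direction does not depend on $g$. We may therefore choose the Gaussian $g$, for which the scores are independent and identically distributed. Section~\ref{supp:main} gives the complete proof.

\subsection{What the reduction changes}

\paragraph{\emph{Removing intermediate results.}}
The proof of \citet[Sections~S1 and~S2]{sen2026} has five parts:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item factor $\Sigma=LL^\top$, and identify the scores with coordinates of $L^{-1}r$ by a block calculation;
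\item represent $r$ through a random radius and a uniform point on the sphere;
\item deduce that $L^{-1}r$ is invariant under orthogonal maps;
\item specialize to permutations to obtain exchangeability;
\item count ranks.
\end{enumerate}
We keep the last part, and need it only for independent variables. One integral in polar coordinates and one covariance identity replace the first four. The joint law of the scores under a non-Gaussian model is never determined.

\paragraph{\emph{Enlarging the class of residual laws.}}
Let $\F=\{1,\ldots,n\}$ and $J=\{n+1,\ldots,N\}$, and write
\[
w=r_J-\Sigma_{J\F}\Sigma_{\F\F}^{-1}r_\F,\qquad
V=\Sigma_{JJ}-\Sigma_{J\F}\Sigma_{\F\F}^{-1}\Sigma_{\F J}.
\]

\begin{proposition}[Extensions]
\label{prop:ext}
Equation~\eqref{eq:main} also holds in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The quantities $\widehat f$, $\Sigma$ and $r_\F$ are computed from the fitting data. Given those data, $w$ has a centred, absolutely continuous elliptical law with scatter matrix $V$.
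\item We have $r=TZ$, where $Z\sim N(0,\Sigma)$ and $T$ is an almost surely nonzero real random variable, which may depend on $Z$.
\item The vector $r$ has a density $p$ with $\{p(x)+p(-x)\}/2=g(x^\top\Sigma^{-1}x)$ for some $g$.
\end{enumerate}
\end{proposition}

See Section~\ref{supp:ext} for the proof. Case~(a) is the extension that Sen and Saha state after their Theorem~1. The laws in (b) are generalized elliptical laws in the sense of \citet{frahm2004}. Their absolute scores need not be exchangeable. For example, $\Sigma$ equal to the identity and $T=1/|Z_N|$ give $|e_{m+1}|=1$, while $|e_1|$ has a continuous law. Case~(c) includes the skew-normal laws of \citet{azzalini1996}, and rests on the familiar fact that such skewing leaves the distribution of an even statistic unchanged.

\section{Further theoretical guarantees}
\label{sec:theory}

Both results in this section require $\qh$ to be close to a population quantile. In both, the relevant distribution function is concave on $[0,\infty)$, so one lemma suffices.

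\subsection{Efficiency}

\begin{theorem}[Oracle efficiency; Theorem~2 of Sen and Saha]
\label{thm:eff}
Let $L$ be the lower-triangular Cholesky factor of $\Sigma$. Suppose the coordinates of $L^{-1}r$ are independent with a fixed common density that is even and strictly decreasing on $(0,\infty)$. Let $W$ be the width of $\widehat C$. Let $W^{\mathrm o}$ be the least width of an interval based on $r_1,\ldots,r_{N-1}$ whose conditional coverage given these residuals is at least $1-\alpha$. Then $W/W^{\mathrm o}=1+O_{\Prob}(m^{-1/2})$ as $m\to\infty$.
\end{theorem}

The original proof invokes asymptotic normality of central order statistics. The proof in Section~\ref{supp:eff} uses a second-moment bound instead.

\subsection{Local coverage under misspecification}

Now let $r$ be centred Gaussian, with a covariance that may differ from $\Sigma$. Suppose that the standard deviation $\kappa_i$ of $e_i$ is positive for $i=1,\ldots,m+1$. Let $G$ be the distribution function of the absolute value of a standard normal variable, and put $\xi=G^{-1}(1-\alpha)$. Define
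\begin{gather*}
\Fbar(t)=\frac1m\sum_{i=1}^mG(t/\kappa_i),\qquad
q=\Fbar^{-1}(1-\alpha),\qquad
\gamma=\Fbar(2q)-\Fbar(q),\\
\kappa_{\mathrm{rel}}=\frac{\xi\,\kappa_{m+1}}{q},\qquad
v_m=\frac1{m^2}\sum_{i,l=1}^m\Corr(e_i,e_l)^2.
\end{gather*}

\begin{theorem}[Finite-sample form of Theorem~4 of Sen and Saha]
\label{thm:loc}
For every $m\ge1$,
\begin{equation}
\label{eq:loc}
\bigl|\Prob(y_0\in\widehat C)-G(\xi/\kappa_{\mathrm{rel}})\bigr|\le3\,(v_m/\gamma^2)^{1/3}.
\end{equation}
If $\max_{i\le m}\kappa_i\le\Lambda\min_{i\le m}\kappa_i$, then $\gamma$ is at least a positive constant depending only on $\alpha$ and $\Lambda$. The error is then $O(v_m^{1/3})$.
\end{theorem}

The lower bound on the target scale assumed by \citet{sen2026} is not needed. We follow their plan of bounding the variance of the empirical distribution function and then replacing $\qh$ by $q$. They obtain the variance bound from Hermite expansions and Mehler's formula, the usual tools for this problem; see \citet{azriel2015} and \citet{hou2019} for related bounds. We obtain it by conditioning on one variable and using concavity of $G$. \citet{wang2024} use such conditioning to get bounds quadratic in the correlation for other functions of a Gaussian pair. The details are in Section~\ref{supp:loc}.

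\section{Discussion}
\label{sec:disc}

Exact coverage of the whitened interval is the guarantee for independent Gaussian scores, carried to other laws by scale invariance. The original proof of Theorem~\ref{thm:main} is already fairly short, and our ingredients are classical. What we gain is the removal of its intermediate results, together with a wider scope. The larger saving in length is in Theorem~\ref{thm:loc}.

The reduction requires the working covariance to be correct up to a scalar, and the scores to scale with the residuals. It does not give exact coverage for approximate covariance models or for general nonlinear predictors. We also make no claim that the exponent in \eqref{eq:loc} is optimal.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
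\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Exact coverage}
\label{supp:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the residuals may be taken Gaussian.}
The scores are linear in $r$. Hence the set $K$ of residual vectors satisfying \eqref{eq:event} is invariant under multiplication by nonzero scalars. Write $Q(x)=x^\top\Sigma^{-1}x$, and let $\mathbb S$ be the unit sphere. Polar coordinates $x=\rho\theta$ and the substitution $t=\rho\,Q(\theta)^{1/2}$ give
\[
\Prob(r\in K)=\int_0^\infty g(t^2)\,t^{N-1}\,dt\;\int_{K\cap\mathbb S}Q(\theta)^{-N/2}\,d\theta.
\]
The same identity with $\R^N$ in place of $K$ shows that the first factor is $1/\int_{\mathbb S}Q(\theta)^{-N/2}d\theta$. So the coverage does not depend on $g$, and we may assume $r\sim N(0,\Sigma)$.

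\emph{Step 2: Gaussian scores are independent.}
By \eqref{eq:scores},
\[
\Cov(r_k-\mu_k,\,r_I)=\Sigma_{kI}-\Sigma_{kI}\Sigma_{II}^{-1}\Sigma_{II}=0,
\]
and therefore $\Var(r_k-\mu_k)=\Cov(r_k-\mu_k,r_k)=\nu_k$. Thus $u_k$ is standard normal and independent of $r_I$, which determines all earlier scores. It follows that $|e_1|,\ldots,|e_{m+1}|$ are independent with a common continuous law, so the last is equally likely to have each of the $m+1$ ranks. By \eqref{eq:event}, coverage means that this rank is at most $j$. This has probability $j/(m+1)$.
\end{proof}

\section{Estimated parameters and other residual laws}
\label{supp:ext}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
We use the set $K$ and the two steps of Section~\ref{supp:main}.

(a) For any fixed $\Sigma$, the map $r\mapsto(r_\F,w)$ is linear and invertible. Hence $e=(e_1,\ldots,e_{m+1})^\top$ equals $Br_\F+Dw$ for matrices $B$ and $D$ depending only on $\Sigma$. To find $B$, give $r$ the law $N(0,\Sigma)$. Then $w$ is uncorrelated with $r_\F$, and so is $e$ by Step~2. Thus $B\Sigma_{\F\F}=0$, and $e=Dw$ identically.

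Coverage is therefore a scale-invariant event in $w$ alone. Condition on the fitting data. Step~1, in dimension $m+1$, lets us replace the conditional law of $w$ by $N(0,V)$. This is its law when $r\sim N(0,\Sigma)$, so the conditional coverage is $j/(m+1)$ by Step~2. Now average over the fitting data.

(b) Almost surely, $TZ\in K$ if and only if $Z\in K$. Apply Step~2.

(c) Since $K=-K$, the density $p$ and its even part have the same integral over $K$. Apply Theorem~\ref{thm:main} to the even part.
\end{proof}

\section{Efficiency and local coverage}

We use one fact about shifts and one lemma about quantiles. Suppose $X$ has an even density $h$ that is nonincreasing on $(0,\infty)$. Then
\begin{equation}
\label{eq:shift}
\Prob(|X-c|\le b)\le\Prob(|X|\le b),\qquad b\ge0,\quad c\in\R,
\end{equation}
because the right side minus the left is $\int_0^{|c|}\{h(t-b)-h(t+b)\}\,dt\ge0$. This is the one-dimensional case of the inequality of \citet{anderson1955}.

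\subsection{Concentration of the threshold}

Let $F_m(t)=m^{-1}\#\{i\le m:|e_i|\le t\}$ and $\Fbar=\E F_m$. For Gaussian residuals this is the function $\Fbar$ of Theorem~\ref{thm:loc}.

\begin{lemma}
\label{lem:threshold}
Suppose $\Fbar$ is concave on $[0,\infty)$, and that $q>0$ satisfies $\Fbar(q)=1-\alpha$ and $\gamma=\Fbar(2q)-\Fbar(q)>0$. Suppose $\Var F_m(t)\le v$ for all $t\ge0$, where $v\ge1/m$. For $0<\delta\le1$, each of the events $\{\qh>(1+\delta)q\}$ and $\{\qh<(1-\delta)q\}$ has probability at most $2v/(\gamma\delta)^2$.
\end{lemma}

\begin{proof}
Put $t_\pm=(1\pm\delta)q$. Concavity gives
\[
\Fbar(q)-\Fbar(t_-)\ge\Fbar(t_+)-\Fbar(q)\ge\gamma\delta.
\]
If $\qh>t_+$, then $F_m(t_+)\le(j-1)/m<1-\alpha+1/m$, so
\[
\Fbar(t_+)-F_m(t_+)+1/m>\gamma\delta.
\]
If $\qh<t_-$, then $F_m(t_-)\ge j/m>1-\alpha$, so
\[
F_m(t_-)-\Fbar(t_-)>\gamma\delta.
\]
In each of the last two displays, the left side has second moment at most $v+m^{-2}\le2v$. Apply Markov's inequality to its square.
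\end{proof}

\subsection{Proof of oracle efficiency}
\label{supp:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
By \eqref{eq:scores}, $u=Ar$ for a lower-triangular matrix $A$ with positive diagonal. Step~2 of Section~\ref{supp:main} shows that $A\Sigma A^\top$ is the identity. Hence $A=L^{-1}$ by uniqueness of the Cholesky factor, and the $u_k$ are independent with the assumed density. The distribution function $\Fbar$ of $|u_k|$ is continuous, concave and strictly increasing on $[0,\infty)$. Put $q=\Fbar^{-1}(1-\alpha)$.

We have $y_0=\widehat f(x_0)+\mu_N+\nu_N^{1/2}u_N$. The residuals $r_1,\ldots,r_{N-1}$ are functions of $u_1,\ldots,u_{N-1}$, and so are independent of $u_N$. By \eqref{eq:shift}, the greatest conditional coverage of an interval of width $2b\nu_N^{1/2}$ is $\Fbar(b)$. Therefore $W^{\mathrm o}=2q\nu_N^{1/2}$ and $W/W^{\mathrm o}=\qh/q$.

By independence, Lemma~\ref{lem:threshold} applies with $v=1/m$ and a constant $\gamma>0$ that does not depend on $m$. For $M>0$ and $m\ge M^2$, it gives
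\[
\Prob\bigl(|W/W^{\mathrm o}-1|>Mm^{-1/2}\bigr)\le\frac{4}{\gamma^2M^2}.\qedhere
\]
\end{proof}

\subsection{Proof of the local coverage bound}
\label{supp:loc}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
The function $G$ is concave on $[0,\infty)$, with $G(0)=0$ and $G\le1$. Hence $\Fbar$ is concave, and
\begin{equation}
\label{eq:concave}
G(sx)\ge sG(x)\ge G(x)-(1-s),\qquad x\ge0,\quad 0\le s\le1.
\end{equation}

\emph{Step 1: the variance of $F_m(t)$ is at most $v_m$.}
Let $X$ and $Y$ be jointly Gaussian standard variables with correlation $\rho\in(-1,1)$, and put $s=(1-\rho^2)^{1/2}$. Given $X$, the law of $Y$ is $N(\rho X,s^2)$. By \eqref{eq:shift} and \eqref{eq:concave}, for $b\ge0$,
\[
\Prob(|Y|\le b\mid X)\le G(b/s)\le G(b)+1-s\le G(b)+\rho^2.
\]
Integrating over $\{|X|\le a\}$ gives $\Cov(\mathbf 1\{|X|\le a\},\mathbf 1\{|Y|\le b\})\le\rho^2$. This also holds trivially when $|\rho|=1$. Summing over the pairs $(e_i/\kappa_i,e_l/\kappa_l)$ yields $\Var F_m(t)\le v_m$. The diagonal terms of $v_m$ show that $v_m\ge1/m$, so Lemma~\ref{lem:threshold} applies.

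\emph{Step 2: the threshold may be replaced by $q$.}
Put $\delta=(v_m/\gamma^2)^{1/3}$. We may assume $\delta\le1$, since otherwise \eqref{eq:loc} is trivial. Each event in Lemma~\ref{lem:threshold} then has probability at most $2\delta$. With $x=q/\kappa_{m+1}=\xi/\kappa_{\mathrm{rel}}$, union bounds give
\[
G\{(1-\delta)x\}-2\delta\le\Prob(|e_{m+1}|\le\qh)\le G\{(1+\delta)x\}+2\delta.
\]
By \eqref{eq:concave}, both $G\{(1-\delta)x\}$ and $G\{(1+\delta)x\}$ are within $\delta$ of $G(x)$. This proves \eqref{eq:loc}.

Finally, $\Fbar(q)=G(\xi)$ forces $\xi\min_{i\le m}\kappa_i\le q\le\xi\max_{i\le m}\kappa_i$. Under the ratio bound, $q/\kappa_i\in[\xi/\Lambda,\Lambda\xi]$ for all $i\le m$, and so
\[
\gamma\ge\min_{\xi/\Lambda\le t\le\Lambda\xi}\{G(2t)-G(t)\}>0.\qedhere
\]
\end{proof}

\end{document}
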